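# Wavelet estimators for conservative cascades: a proof by continuity

Claude

*Autonomous unpublished manuscript*

A conservative cascade splits a unit mass again and again in random proportions, here copies of a generator that is symmetric about 1/2 and not constant. Resnick, Samorodnitsky, Gilbert and Willinger showed that the logarithmic wavelet estimator of the structure function is strongly consistent below a critical value of the argument, and converges almost surely to a linear function from that value on. We give a short proof that uses first and second moments, convexity and the connectedness of an interval. It needs no martingale limit, zero–one law or auxiliary branching process. We also show that, strictly above a finite critical value, the ratio estimator diverges almost surely and is not weakly consistent. This settles a conjecture and a question of those authors.

*Keywords:* conservative cascade; consistency; continuity method; free energy; linearization; structure function; wavelets

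## 1. Introduction

A *conservative cascade* divides the mass of an interval between its two halves in random proportions, and then treats each half in the same way. Such cascades serve as models for the fine-scale behaviour of Internet traffic (Feldmann *et al.* 1998). The law of the proportions is encoded in the *structure function* $\tau(q)$, and the statistical problem is to recover $\tau$ from one realization.

Resnick *et al.* (2003) studied two estimators built from Haar wavelet coefficients, a logarithmic estimator $\hat\tau_1$ and a ratio estimator $\hat\tau_2$. They showed that there is a critical constant $q^*\le\infty$ such that, as the depth $l$ tends to infinity,

$$
\hat\tau_1(q,l)\longrightarrow
\begin{cases}\tau(q), & 0<q<q^*,\\[2pt] q\,\tau(q^*)/q^*, & q\ge q^*,\end{cases}
\qquad\text{almost surely.}\tag{1.1}
$$

The second line is their Theorem 9.1. The first line, together with the same statement for $\hat\tau_2$, is their Proposition 7.2. Our purpose is to prove these results simply, from the definitions, and with no additional hypothesis. In particular, the generator may have atoms at $0$, $\frac12$ and $1$.

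Limits of the form (1.1) describe the free energy of a directed polymer on a tree (Derrida and Spohn 1988), for which Buffet *et al.* (1993) gave an elementary martingale proof. For cascades, see Molchan (1996), Ossiander and Waymire (2000) and Bacry *et al.* (2010). For the related first birth problem, see Kingman (1975) and Shi (2011). The shortest route to (1.1) that we know in this literature has four steps:

1. Show that the martingale of normalized $q$th powers of the masses has a non-zero limit when $q<q^*$ (Kahane and Peyrière 1976; Biggins 1977). This is done by an $L_p$ estimate with $p$ near 1, or by a change of measure (Lyons 1997).
2. Show by a zero–one law that the limit is almost surely positive.
3. Pass from masses to wavelet coefficients by a conditional variance estimate.
4. Reach $q\ge q^*$ by convexity.

Resnick *et al.* (2003) carry out step 4 for the masses, and then use a branching process to return to the wavelet coefficients.

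In this paper we dispense with steps 1 and 2, which carry the main difficulty, and with the branching process. The variance estimate of step 3 already shows that the growth rate of the sum of $q$th powers either equals $\tau(q)$ or lies on or below a fixed line. The graph of $\tau$ stays strictly above this line until $q^*$. The growth rate is continuous in $q$, and conservation of mass puts it on the graph of $\tau$ at $q=1$. It must therefore stay there up to $q^*$.

The ingredients have precedents. The variance estimate is a self-normalized form of equation (7.5) of Resnick *et al.* (2003). Controlling the one-step growth of a partition function by the sum of its squared normalized weights is an idea from the work of Carmona and Hu (2002) and Comets *et al.* (2003) on lattice polymers. Step 4 is the standard argument, which we apply directly to the estimator. What we have not found in earlier work is the use of the above alternative, with continuity in $q$, in place of the non-degeneracy theorem.

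Sections 2 and 3 fix the notation and describe the critical constant. Section 4 contains the two moment estimates, and Section 5 the continuity argument and subcritical consistency. Section 6 recovers asymptotic normality for $2q<q^*$ and generators that are not two-point; it is not needed for (1.1). Section 7 completes the proof of (1.1) and then treats $\hat\tau_2$ for $q>q^*$. Section 8 comments on the hypotheses.

## 2. The cascade and its wavelet coefficients

The *generator* is a random variable $W$ with values in $[0,1]$ such that $W\stackrel d=1-W$ and $P[W=\frac12]<1$. Finite binary words $v$ label the dyadic intervals, and $|v|$ denotes the length of $v$. Let $\{W_v\}$ be independent copies of $W$, and put $\mathcal F_l=\sigma(W_v:|v|<l)$. The masses of the intervals are

$$
\mu_\emptyset=1,\qquad \mu_{v0}=\mu_vW_v,\qquad \mu_{v1}=\mu_v(1-W_v).
$$

Thus $(\mu_v)_{|v|=l}$ is an $\mathcal F_l$-measurable probability vector. The Haar coefficient at $v$ is $2^{|v|/2}(\mu_{v0}-\mu_{v1})=2^{|v|/2}\mu_v(2W_v-1)$. For $q>0$ set

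$$
Z(q,l)=\sum_{|v|=l}\mu_v^q\,|2W_v-1|^q,\qquad U(q,l)=\sum_{|v|=l}\mu_v^q,\qquad U^*(l)=\max_{|v|=l}\mu_v,
$$

and

$$
b=b(q)=\mathrm E|2W-1|^q>0,\qquad c=c(q)=2\mathrm E(W^q),\qquad \tau(q)=\log_2c(q).
$$

The two estimators of $\tau(q)$ are

$$
\hat\tau_1(q,l)=\frac1l\log_2Z(q,l),\qquad \hat\tau_2(q,l)=\log_2\frac{Z(q,l+1)}{Z(q,l)}.
$$

An estimator is given the value 0 if one of the sums in it vanishes. Whether $Z(q,l)=0$ does not depend on $q$, and Section 5 shows that almost surely it happens for only finitely many $l$.

If $W\in\{0,1\}$ almost surely, then $U=Z=1$ and $\hat\tau_1=\hat\tau_2=\tau=0$, so there is nothing to prove (one takes $q^*=\infty$). From now on we assume $P[0<W<1]>0$.

## 3. The critical constant

The function $\tau$ is smooth on $(0,\infty)$, and $\tau''(q)\log 2$ is the variance of $\log W$ under the law tilted by $W^q$. This variance is positive, because our assumptions prevent $W$ from being constant on $\{W>0\}$. Hence $q\tau'(q)-\tau(q)$ is strictly increasing. At $q=1$ it equals $2\mathrm E(W\log_2W)<0$. The critical constant

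$$
q^*:=\sup\{q>0:\ q\tau'(q)<\tau(q)\}
$$

therefore lies in $(1,\infty]$. The inequality in this definition is the Mandelbrot–Kahane–Peyrière condition.

The derivative of $\tau(q)/q$ is $(q\tau'(q)-\tau(q))/q^2$, so $\tau(q)/q$ decreases strictly before $q^*$ and increases strictly after it. Put

$$
\gamma:=\inf_{q>0}\frac{\tau(q)}q .
$$

We have $\gamma\ge-1$, since $P[W\ge\frac12]\ge\frac12$. Moreover,

$$
\tau(q)>\gamma q\qquad\text{for } q\ne q^*,\tag{3.1}
$$

$$
\gamma=\tau(q^*)/q^*=\tau'(q^*)\qquad\text{if } q^*<\infty.\tag{3.2}
$$

## 4. Two moment estimates

For non-negative random variables $X_l$,

$$
\sup_l\mathrm EX_l<\infty\quad\text{implies}\quad X_l=o(l^2)\ \text{ a.s.},\tag{4.1}
$$

because $\sum_l X_l/l^2$ has finite mean. We use this fact twice.

**Lemma 4.1.** *Almost surely, $\limsup_{l}\,l^{-1}\log_2U^*(l)\le\gamma$.*

*Proof.* Since $\mathrm EU(p,l)=c(p)^l$, (4.1) gives $U^*(l)^p\le U(p,l)=o(l^22^{l\tau(p)})$ almost surely. So the upper limit is at most $\tau(p)/p$ for every rational $p>0$. □

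Define the random functions

$$
f_l(q)=\frac1l\log_2U(q,l),\qquad f(q)=\liminf_{l\to\infty}f_l(q).
$$

When $f(q)>\gamma q$, every term of $U(q,l)$ is negligible compared with the sum, and a law of large numbers applies.

**Lemma 4.2.** *Fix $q>0$. Almost surely on the event $\{f(q)>\gamma q\}$,*

$$
\frac{U(q,l+1)}{U(q,l)}\to c(q)\qquad\text{and}\qquad\frac{Z(q,l)}{U(q,l)}\to b(q)\tag{4.2}
$$

*exponentially fast, and consequently $f_l(q)\to\tau(q)$.*

*Proof.* For $|v|=l$ let $\pi_v=\mu_v^q/U(q,l)$, and let $S_l=\sum_{|v|=l}\pi_v^2$. Both ratios in (4.2) are weighted averages

$$
A_l=\sum_{|v|=l}\pi_v\,h(W_v),
$$

with $h(w)=w^q+(1-w)^q$ and $h(w)=|2w-1|^q$ respectively. In each case the claimed limit is $\mathrm Eh(W)$. The weights are $\mathcal F_l$-measurable and sum to 1, so

$$
\mathrm E\big((A_l-\mathrm Eh(W))^2\,\big|\,\mathcal F_l\big)=S_l\operatorname{var}h(W).\tag{4.3}
$$

Dividing by $S_l$ and applying (4.1), we get $(A_l-\mathrm Eh(W))^2=o(l^2S_l)$ almost surely. Finally,

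$$
S_l\le\max_{|v|=l}\pi_v=\frac{U^*(l)^q}{U(q,l)},\tag{4.4}
$$

and by Lemma 4.1 the right-hand side decays exponentially on $\{f(q)>\gamma q\}$. □

## 5. Subcritical consistency by continuity

**Proposition 5.1.** *Almost surely, $f(q)=\tau(q)$ for all $q\in(0,q^*)$.*

*Proof.* Each $f_l$ is convex, by Hölder's inequality. The $2^l$ masses at depth $l$ sum to 1, so $U(q,l)$ lies between $1$ and $2^{l(1-q)}$, whence $|f_l(q)|\le|1-q|$. Convex functions with a common locally bounded envelope have a common Lipschitz constant on each compact subinterval of $(0,\infty)$. Their lower limit $f$ is therefore continuous, and the sets

$$
G=\{q\in(0,q^*):f(q)=\tau(q)\},\qquad G'=\{q\in(0,q^*):f(q)\le\gamma q\}
$$

are closed in $(0,q^*)$. By (3.1) they are disjoint. By Lemma 4.2 their union almost surely contains every rational point of $(0,q^*)$, and being closed it is then the whole interval. Since $f(1)=0=\tau(1)$, we have $1\in G$. An interval is connected, so $G=(0,q^*)$. □

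**Corollary 5.1.** *For each $q\in(0,q^*)$, both $\hat\tau_1(q,l)$ and $\hat\tau_2(q,l)$ converge to $\tau(q)$ almost surely.*

*Proof.* By Proposition 5.1 and (3.1), the event in Lemma 4.2 has probability 1. Since $b>0$, (4.2) shows that $Z(q,l)>0$ eventually and that $Z(q,l+1)/Z(q,l)\to c(q)$. This is the claim for $\hat\tau_2$. Averaging the logarithms gives the claim for $\hat\tau_1$. □

**Remark 5.1.** Positivity of the martingale limit now comes as a consequence. For $q<q^*$, the variable $M(q,l)=U(q,l)/c^l$ is the product of the positive factors $U(q,k+1)/(cU(q,k))$, $k<l$. These tend to 1 exponentially fast, so $M(q,l)$ converges almost surely to a limit $M(q,\infty)\in(0,\infty)$.

## 6. Subcritical fluctuations

For completeness we derive the central limit theorems. The conditioning argument is that of Ossiander and Waymire (2000) and Resnick *et al.* (2003), with (4.4) in place of a Lyapunov estimate.

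Write $B_v=|2W_v-1|^q$ and $K_v=W_v^qB_{v0}+(1-W_v)^qB_{v1}$. The pairs $(B_v,K_v)$, $|v|=l$, are bounded, independent and identically distributed, and independent of $\mathcal F_l$. We write $(B,K)$ for a generic pair; its mean is $(b,bc)$. For $\lambda>0$ put

$$
T_l(\lambda):=\frac{Z(q,l+1)-\lambda Z(q,l)}{U(q,l)}=\sum_{|v|=l}\pi_v(K_v-\lambda B_v).\tag{6.1}
$$

Conditioning on $W_v$ shows that

$$
\sigma^2:=\operatorname{var}(K-cB)\ge c(2q)\operatorname{var}B.\tag{6.2}
$$

Both variances are thus positive unless $W$ has a two-point distribution. Finally, define

$$
D_l^2=\sum_{|v|=l}\left(\frac{\mu_v^qK_v}{Z(q,l+1)}-\frac{\mu_v^qB_v}{Z(q,l)}\right)^2,
$$

which can be computed from the wavelet coefficients.

**Proposition 6.1.** *Suppose that $0<2q<q^*$ and that $W$ does not have a two-point distribution. Then*

$$
\frac{\log2}{\sqrt{S_l}}\Big(l\big(\hat\tau_1(q,l)-\tau(q)\big)-\log_2\big(bM(q,l)\big)\Big)\Rightarrow N\Big(0,\frac{\operatorname{var}B}{b^2}\Big),
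$$

$$
\frac{\log2}{\sqrt{S_l}}\big(\hat\tau_2(q,l)-\tau(q)\big)\Rightarrow N\Big(0,\frac{\sigma^2}{b^2c^2}\Big),
\qquad
\frac{\log 2}{D_l}\big(\hat\tau_2(q,l)-\tau(q)\big)\Rightarrow N(0,1).
$$

*Here $S_l\sim(c(2q)/c^2)^l\,M(2q,\infty)/M(q,\infty)^2$ almost surely.*

*Proof.* The last assertion follows from Remark 5.1, as $S_l=U(2q,l)/U(q,l)^2$. Let $a_v=\pi_v/\sqrt{S_l}$. The numbers $a_v^2=\mu_v^{2q}/U(2q,l)$ sum to 1, and their maximum tends to 0 almost surely, by (4.4) and Proposition 5.1 applied at $2q$. Lindeberg's theorem, used conditionally on $\mathcal F_l$, gives

$$
\sum_{|v|=l} a_v(B_v-b)\Rightarrow N(0,\operatorname{var}B),\qquad \sum_{|v|=l} a_v(K_v-cB_v)\Rightarrow N(0,\sigma^2).
$$

For large $l$,

$$
l(\hat\tau_1-\tau)-\log_2\big(bM(q,l)\big)=\log_2\Big(1+\frac1b\sum_{|v|=l}\pi_v(B_v-b)\Big),
\qquad
\hat\tau_2-\tau=\log_2\Big(1+\frac{U(q,l)}{cZ(q,l)}T_l(c)\Big).
$$

The first two limits now follow from (4.2) and $\log(1+x)\sim x$. Also, by (4.2) and the boundedness of $(B,K)$,

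$$
\frac{D_l^2}{S_l}=\frac1{b^2c^2}\sum_{|v|=l} a_v^2(K_v-cB_v)^2+o(1)\quad\text{a.s.}
$$

Given $\mathcal F_l$, the sum has mean $\sigma^2$ and variance $O(\max a_v^2)$. It therefore tends to $\sigma^2$ in probability, which gives the third limit. □

## 7. Supercritical behaviour: linearity and inconsistency

We can now prove the second line of (1.1), using only Lemma 4.1 and Corollary 5.1.

**Theorem 7.1.** *Suppose $q^*<\infty$. Almost surely, for all $q\ge q^*$,*

$$
\hat\tau_1(q,l)\to q\,\frac{\tau(q^*)}{q^*}\qquad\text{as } l\to\infty .
$$

*For $q>q^*$ this limit is strictly smaller than $\tau(q)$, so $\hat\tau_1(q,l)$ is inconsistent.*

*Proof.* Take rationals $0<p<r<q^*$, and let $l$ be so large that $Z(r,l)>0$. The function $\hat\tau_1(\cdot,l)$ is convex by Hölder's inequality, and $Z(q,l)\le U^*(l)^{q-r}Z(r,l)$ for $q\ge q^*$. Hence

$$
\frac{\hat\tau_1(r,l)-\hat\tau_1(p,l)}{r-p}\le\frac{\hat\tau_1(q,l)-\hat\tau_1(r,l)}{q-r}\le\frac1l\log_2U^*(l).
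$$

By Corollary 5.1 and Lemma 4.1, outside a single null set all limit points of $\hat\tau_1(q,l)$ lie between

$$
\tau(r)+(q-r)\frac{\tau(r)-\tau(p)}{r-p}\qquad\text{and}\qquad\tau(r)+(q-r)\gamma .
$$

Let $p,r\uparrow q^*$. By (3.2), both bounds tend to $\gamma q=q\tau(q^*)/q^*$. The last assertion is (3.1). □

Resnick *et al.* (2003) deduced that $\hat\tau_2$ is not strongly consistent for $q>q^*$; see Ludeña and Soulier (2014, Section 2) for a corresponding remark on non-conservative cascades. At the end of their Section 9, Resnick *et al.* conjectured that $\hat\tau_2$ does not converge almost surely in this range, and asked whether it could still be weakly consistent. The identity (6.1) answers both points.

**Proposition 7.1.** *Suppose $q^*<\infty$ and fix $q>q^*$.*

(i) *With probability 1, the sequence $\hat\tau_2(q,l)$ has no limit.*

(ii) *The sequence $\hat\tau_2(q,l)$ does not converge in probability to $\tau(q)$, or to any other real constant.*

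*Proof.* For fixed $\lambda$ the variables $T_l(\lambda)$ are uniformly bounded. From (6.1) and $Z\le U$ we have

$$
\mathrm E(T_l(\lambda)\mid\mathcal F_l)=b(c-\lambda),\qquad |T_l(\lambda)|\le|2^{\hat\tau_2(q,l)}-\lambda|,\tag{7.1}
$$

the inequality holding almost surely for all large $l$.

(i) Let $C$ be the event that a limit exists. By averaging and Theorem 7.1, the limit is $\gamma q$ almost surely on $C$. Take $\lambda=2^{\gamma q}<c$. Then $\mathrm E(T_l(\lambda)1_C)\to0$ by (7.1) and bounded convergence. Since $P[C\mid\mathcal F_l]\to1_C$ in $L_1$, it follows that

$$
b(c-\lambda)P[C]=\mathrm E\big(T_l(\lambda)\,P[C\mid\mathcal F_l]\big)\to0 .
$$

Thus $P[C]=0$.

(ii) Suppose that $2^{\hat\tau_2(q,l)}\to\lambda$ in probability. By (7.1), $T_l(\lambda)\to0$ in $L_2$, and taking means gives $\lambda=c$. Therefore $\sigma^2\,\mathrm ES_l=\mathrm E\,T_l(c)^2\to0$.

If $W$ took only two values $w$ and $1-w$, then $2^{\tau(p)/p}=(w^p+(1-w)^p)^{1/p}$ would be non-increasing in $p$, contrary to $q^*<\infty$. So $\sigma^2>0$ by (6.2), and $\mathrm ES_l\to0$.

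By (4.3), $U(q,l+1)/U(q,l)\to c$ in $L_2$. These ratios lie in $[2^{1-q},1]$, so the means of their logarithms converge too, and averaging gives $\mathrm Ef_l(q)\to\tau(q)$. However, $U(q,l)\le U(q^*,l)^{q/q^*}$, and Jensen's inequality yields

$$
\mathrm Ef_l(q)\le\frac q{q^*l}\log_2\mathrm EU(q^*,l)=\gamma q<\tau(q).
$$

This is a contradiction. □

## 8. Concluding remarks

The proof of (1.1) never compares a subtree with the whole tree. The law of the cascade enters only through $\mathrm EU(p,l)=c(p)^l$ and (4.3). Corollary 5.1, Remark 5.1 and Theorem 7.1 therefore hold, with the same proofs, whenever the variables $W_v$, $|v|=l$, have the law of $W$ and are *pairwise* independent, conditionally on $\mathcal F_l$. Different subtrees need not be independent in that setting.

Conservation of mass supplies the bound $|f_l(q)|\le|1-q|$, and with it both the continuity of $f$ and the starting point $f(1)=\tau(1)$. For cascades that conserve mass only in expectation, these two facts would need a separate argument, which we have not given.

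## References

Bacry, E., Gloter, A., Hoffmann, M. and Muzy, J.F. (2010) Multifractal analysis in a mixed asymptotic framework. *Ann. Appl. Probab.*, **20**, 1729–1760.

Biggins, J.D. (1977) Martingale convergence in the branching random walk. *J. Appl. Probab.*, **14**, 25–37.

Buffet, E., Patrick, A. and Pulé, J.V. (1993) Directed polymers on trees: a martingale approach. *J. Phys. A*, **26**, 1823–1834.

Carmona, P. and Hu, Y. (2002) On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields*, **124**, 431–457.

Comets, F., Shiga, T. and Yoshida, N. (2003) Directed polymers in a random environment: path localization and strong disorder. *Bernoulli*, **9**, 705–723.

Derrida, B. and Spohn, H. (1988) Polymers on disordered trees, spin glasses, and traveling waves. *J. Statist. Phys.*, **51**, 817–840.

Feldmann, A., Gilbert, A.C. and Willinger, W. (1998) Data networks as cascades: investigating the multifractal nature of Internet WAN traffic. In *Proceedings of ACM SIGCOMM '98*. New York: Association for Computing Machinery.

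Kahane, J.P. and Peyrière, J. (1976) Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, **22**, 131–145.

Kingman, J.F.C. (1975) The first birth problem for an age-dependent branching process. *Ann. Probab.*, **3**, 790–801.

Ludeña, C. and Soulier, P. (2014) Estimating the scaling function of multifractal measures and multifractal random walks using ratios. *Bernoulli*, **20**, 334–376.

Lyons, R. (1997) A simple path to Biggins' martingale convergence for branching random walk. In K.B. Athreya and P. Jagers (eds), *Classical and Modern Branching Processes*, pp. 217–222. New York: Springer-Verlag.

Molchan, G.M. (1996) Scaling exponents and multifractal dimensions for independent random cascades. *Comm. Math. Phys.*, **179**, 681–702.

Ossiander, M. and Waymire, E.C. (2000) Statistical estimation for multiplicative cascades. *Ann. Statist.*, **28**, 1533–1560.

Resnick, S., Samorodnitsky, G., Gilbert, A. and Willinger, W. (2003) Wavelet analysis of conservative cascades. *Bernoulli*, **9**, 97–135.

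Shi, Z. (2011) Random walks and trees. *ESAIM Proc.*, **31**, 1–39.
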